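# A short proof of the limit distribution of monotone baseline estimators in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä and Nane proved that the maximum likelihood estimator and the Grenander type estimator of a monotone baseline hazard in the Cox model are asymptotically equivalent and have a Chernoff limit at a fixed point. We give a short proof that uses no empirical process theory. The error of the Breslow estimator is the integral of a monotone function with respect to the error of the likelihood diagram. Abel's inequality therefore reduces both estimators to one martingale, for which Doob's inequality and the martingale central limit theorem suffice. The proof needs a derivative only at the point of interest, and it also covers the estimator of a nonincreasing baseline density.

*Running headline:* A short proof for monotone Cox estimators

## 1 Introduction

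Maximum likelihood estimators of a monotone density and a monotone hazard go back to Grenander [10] and to Marshall and Proschan [17]. Their cube root asymptotics were found by Prakasa Rao [18, 19]. Groeneboom [11] showed that such results are more easily reached by switching from the slope of a convex minorant to the location of a minimum, and Huang and Wellner [12] carried this method over to right-censored data.

For the Cox model, the corresponding theorem is due to Lopuhaä and Nane [15]. The difficulty is that the Breslow estimator has a random denominator, which depends on the whole sample through the estimated regression coefficient. In [15] this is handled by a long decomposition and a bracketing entropy bound. The local limit comes from the theory of Kim and Pollard [13], tightness rests on a separate consistency theorem, and equivalence of the two estimators comes from a joint argmax theorem in [12].

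Later work offers other tools. The general schemes in [2, 23, 5] give the limit of a Grenander type estimator, provided that local weak convergence and a maximal inequality have been verified for the underlying process. For the Breslow estimator there is a linear representation [16] and, under further moment conditions, a local Gaussian approximation [8]. Both rely on empirical process theory.

Here we do not expand the random denominator at all. We use that it is *monotone* in time. Abel's inequality then transfers the required estimates, path by path, from the likelihood diagram to the Breslow estimator, so the dependence between numerator and denominator plays no role. A single quadratic lower bound localizes the problem without any preliminary consistency result for the estimators.

The individual tools are known. Our switching step is a form of the one in [11]. Martingale tail bounds for isotonic estimators appear in Durot [7] and, for the Cox model, in Lopuhaä and Musta [14]. Anevski and Merai [3] combine a local martingale central limit theorem with Doob's inequality on dyadic blocks in the additive hazard model, much as we do in Lemma 2. Integration by parts against a monotone weight is familiar from Gill's work on the product-limit estimator [9]. Our contribution is the reduction of all the estimators in [15] to one martingale by this device.

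Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 contains the basic identity and some uniform bounds. The local processes are treated in Section 5, and the theorems are proved in Section 6.

## 2 Definitions and assumptions

We observe independent copies $(T_i,\Delta_i,Z_i)$, $i=1,\dots,n$, of $(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=1\{X\le C\}$ and $Z\in\mathbb R^p$. Given $Z=z$, the nonnegative variables $X$ and $C$ are independent and absolutely continuous, and $X$ has hazard $\lambda_0(x)e^{\beta_0'z}$. Put $\Lambda_0(x)=\int_0^x\lambda_0$ and $F_0=1-e^{-\Lambda_0}$, with density $f_0=\lambda_0e^{-\Lambda_0}$. The standing assumptions are those of [15].

**(A1)** The right end points $\tau_F,\tau_G,\tau_H$ of the supports of $X,C,T$ satisfy $\tau_H=\tau_G<\tau_F\le\infty$.

**(A2)** For some $\varepsilon>0$, we have $\sup_{|\beta-\beta_0|\le\varepsilon}\mathbb E\big[|Z|^2e^{2\beta'Z}\big]<\infty$.

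Write $\tau=\tau_H$. By (A1), both $\tau$ and $\Lambda_0(\tau)$ are finite.

Let $\hat\beta_n$ be the maximum partial likelihood estimator. As in [15], we take from Tsiatis [22, Theorems 3.1 and 3.2] that $\hat\beta_n\to\beta_0$ almost surely and that $\hat\beta_n-\beta_0=O_p(n^{-1/2})$. There as here, this presupposes covariates that identify $\beta_0$. Our three theorems use only

$$\hat\beta_n-\beta_0=o_p(n^{-1/3}),\tag{1}$$

and they hold for any estimator with this property.

Define
$$\Phi_n(\beta,x)=\frac1n\sum_{i=1}^n1\{T_i\ge x\}e^{\beta'Z_i},\qquad \Phi(\beta,x)=\mathbb E\,\Phi_n(\beta,x),$$
and abbreviate
$$\varphi_n=\Phi_n(\hat\beta_n,\cdot),\qquad \varphi_n^0=\Phi_n(\beta_0,\cdot),\qquad \varphi=\Phi(\beta_0,\cdot).$$
These three functions are nonincreasing. The function $\varphi$ is continuous, and it is positive on $[0,\tau)$. With $T_{(1)}<\dots<T_{(n)}$ the ordered follow-up times, $\varphi_n$ is positive on $[0,T_{(n)}]$. Finally, let
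$$V_n(x)=\frac1n\sum_{i=1}^n\Delta_i1\{T_i\le x\},\qquad W_n(x)=\int_0^x\varphi_n,\qquad \Lambda_n(x)=\int_{(0,x]}\frac{dV_n}{\varphi_n}.$$
The last of these is the Breslow estimator.

### 2.1 Increasing baseline hazard

Up to terms free of $\lambda$, the loglikelihood at $\hat\beta_n$ is $n\big(\int\log\lambda\,dV_n-\int\lambda\,dW_n\big)$. For nondecreasing $\lambda$, the term with $\log\lambda(T_{(n)})$ is unbounded, and the usual convention [17, 15] amounts to omitting it.

The remaining expression does not decrease if we lower $\lambda$ to zero before $T_{(1)}$ and to $\lambda_i=\lambda(T_{(i)})$ on $[T_{(i)},T_{(i+1)})$. So we must maximize
$$\sum_{i=1}^{n-1}\big(\Delta_{(i)}\log\lambda_i-w_i\lambda_i\big),\qquad w_i=n\big[W_n(T_{(i+1)})-W_n(T_{(i)})\big],$$
over $0\le\lambda_1\le\dots\le\lambda_{n-1}$, where $\Delta_{(i)}$ belongs to $T_{(i)}$. The solution consists of the slopes of the greatest convex minorant (GCM) of the cumulative sums of $(w_i,\Delta_{(i)})$; see [21, Theorems 1.2.1 and 1.5.1]. Up to a shift and a factor $n$, these sums are the lower corners of the staircase

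$$\big\{(W_n(x),V_n(x)):0\le x\le T_{(n)}\big\}.\tag{2}$$

Thus, between follow-up times, the maximum likelihood estimator $\hat\lambda_n(x)$ is the slope at $W_n(x)$ of the GCM of (2). The Grenander type estimator $\tilde\lambda_n(x)$ is the left slope at $x$ of the GCM of $\Lambda_n$ on $[0,T_{(n)}]$.

### 2.2 Decreasing baseline hazard and density

For a nonincreasing hazard, the same reduction applies with the intervals $(T_{(i-1)},T_{(i)}]$, where $T_{(0)}=0$, and it leads to the upper corners of (2). Both $\hat\lambda_n$ and $\tilde\lambda_n$ are then obtained by using the least concave majorant (LCM) in place of the GCM. A nonincreasing baseline density is estimated by the left slope $\tilde f_n$ of the LCM of $F_n=1-e^{-\Lambda_n}$ on $[0,T_{(n)}]$.

## 3 Main results

Let $\mathbb W$ be standard two-sided Brownian motion with $\mathbb W(0)=0$, and let
$$\zeta=\operatorname*{argmin}_{t\in\mathbb R}\{\mathbb W(t)+t^2\}.$$
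It is classical that this minimizer is almost surely unique and that its law, Chernoff's distribution, is symmetric and continuous; see [6] and [13, Lemma 2.6].

**Theorem 1.** *Assume (A1) and (A2), and fix $x_0\in(0,\tau)$. Let $\lambda_0$ be nondecreasing and differentiable at $x_0$, with $\lambda_0(x_0)>0$ and $\lambda_0'(x_0)>0$. Then the estimators of Section 2.1 satisfy*

$$n^{1/3}\left|\frac{\Phi(\beta_0,x_0)}{4\lambda_0(x_0)\lambda_0'(x_0)}\right|^{1/3}\big(\hat\lambda_n(x_0)-\lambda_0(x_0)\big)\xrightarrow{d}\zeta\tag{3}$$

*and*

$$n^{1/3}\big(\tilde\lambda_n(x_0)-\hat\lambda_n(x_0)\big)\xrightarrow{p}0.\tag{4}$$

*In particular, $\tilde\lambda_n$ also satisfies (3).*

**Theorem 2.** *Assume (A1) and (A2), and fix $x_0\in(0,\tau)$. Let $\lambda_0$ be nonincreasing and differentiable at $x_0$, with $\lambda_0(x_0)>0$ and $\lambda_0'(x_0)<0$. Then (3) and (4) hold for the estimators of Section 2.2.*

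**Theorem 3.** *Assume (A1) and (A2), and fix $x_0\in(0,\tau)$. Let $f_0$ be nonincreasing and differentiable at $x_0$, with $f_0(x_0)>0$ and $f_0'(x_0)<0$. Then*
$$n^{1/3}\left|\frac{\Phi(\beta_0,x_0)}{4f_0(x_0)f_0'(x_0)[1-F_0(x_0)]}\right|^{1/3}\big(\tilde f_n(x_0)-f_0(x_0)\big)\xrightarrow{d}\zeta.$$

These statements contain Theorems 2, 3 and 4 of [15]. That paper assumes in addition that $\lambda_0$ (or $f_0$), $\Phi(\beta_0,\cdot)$ and $x\mapsto\mathbb P(T\le x,\Delta=1)$ are continuously differentiable near $x_0$.

## 4 Consistency

From now on (A1), (A2) and (1) are in force, and $h=n^{-1/3}$. The symbols $O_p$ and $o_p$ denote random variables that do not depend on $x$ or $t$. We freely discard events whose probability tends to zero, such as $\{T_{(n)}\le y\}$ for fixed $y<\tau$.

The errors of the two diagrams are
$$R_n(x)=V_n(x)-\int_0^x\lambda_0\varphi_n,\qquad E_n(x)=\Lambda_n(x)-\Lambda_0(x),\qquad 0\le x\le\tau.$$
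The proof rests on the identity

$$E_n(x)=\int_{(0,x]}\frac{dR_n}{\varphi_n},\qquad 0\le x\le T_{(n)},\tag{5}$$

in which the integrand is monotone.

We combine (5) with *Abel's inequality*. Write $\operatorname{osc}R=\sup R-\inf R$. If $R$ is right-continuous and of bounded variation, and $g$ is monotone and of constant sign on $[u,v]$, then

$$\Big|\int_{(u,v]}g\,dR\Big|\le\sup_{[u,v]}|g|\cdot\operatorname*{osc}_{[u,v]}R.\tag{6}$$

To see this, write $|g|=\int_0^{\sup|g|}1\{|g|>r\}\,dr$. Each level set is an interval, and the integral of $dR$ over a subinterval of $(u,v]$ is at most the oscillation in absolute value.

We also use the counting process description of the model [1, Sections III.2 and VII.2]. For the filtration generated by the covariates and the follow-up up to time $x$, the process $nV_n$ has intensity $n\lambda_0\varphi_n^0$. Hence
$$M_n(x)=V_n(x)-\int_0^x\lambda_0\varphi_n^0$$
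is a square integrable martingale with jumps of size $1/n$ and predictable variation $\langle M_n\rangle(x)=n^{-1}\int_0^x\lambda_0\varphi_n^0$. Doob's $L^2$ inequality gives

$$\mathbb E\Big(\operatorname*{osc}_{[u,v]}M_n\Big)^2\le\frac{16\varphi(0)}n\big[\Lambda_0(v)-\Lambda_0(u)\big],\qquad 0\le u\le v\le\tau.\tag{7}$$

**Lemma 1.**

(i) *$\sup_{[0,\tau]}|\varphi_n-\varphi_n^0|=o_p(h)$ and $\sup_{[0,\tau]}|\varphi_n-\varphi|=o_p(1)$.*

(ii) *$\sup_{[0,\tau]}|R_n|=o_p(h)$, and $\sup_{[0,y]}|E_n|=o_p(h)$ for every $y<\tau$.*

(iii) *$\inf_{[0,\tau]}E_n\ge-o_p(1)$.*

*Proof.* (i) Take a cube $Q$ centered at $\beta_0$ inside the ball of (A2). Let $K(z)=(1+|z|)\sum_ve^{v'z}$, where $v$ runs over the vertices of $Q$. By (A2), $\mathbb EK(Z)<\infty$. For $\beta\in Q$ we have $e^{\beta'z}\le\max_ve^{v'z}$. Therefore $\varphi(0)<\infty$ and

$$\sup_x|\Phi_n(\beta,x)-\varphi_n^0(x)|\le|\beta-\beta_0|\,\frac1n\sum_{i=1}^nK(Z_i),\qquad\beta\in Q.\tag{8}$$

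With (1), this gives the first claim. By the law of large numbers, $\varphi_n^0(x)\to\varphi(x)$ almost surely for each $x$. The convergence is uniform because the functions are monotone and the limit is continuous. This gives the second claim.

(ii) By (7), $\sup|M_n|=O_p(n^{-1/2})$. By (i), $R_n-M_n=\int_0^{\cdot}\lambda_0(\varphi_n^0-\varphi_n)$ is uniformly $o_p(h)$. This proves the bound on $R_n$. By (5) and (6),
$$\sup_{[0,y]}|E_n|\le\frac{2\sup|R_n|}{\varphi_n(y)}=o_p(h).$$

(iii) Since $\Lambda_n$ is nondecreasing, $E_n(x)\ge E_n(y)-[\Lambda_0(\tau)-\Lambda_0(y)]$ for $x\ge y$. Apply (ii) with $y$ close to $\tau$. ∎

## 5 Local processes

Fix $x_0\in(0,\tau)$ at which $\lambda_0$ is continuous and positive. This is the case in all three theorems. Put $m=(x_0+\tau)/2$. Since $\Lambda_0$ is bounded on $[0,\tau]$ and differentiable at $x_0$, there is a constant $c$ such that

$$|\Lambda_0(x)-\Lambda_0(x_0)|\le c|x-x_0|,\qquad 0\le x\le\tau.\tag{9}$$

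For a function $D$ on $[0,\tau]$, define its local version by
$$D^\circ(t)=h^{-2}\big[D(x_0+ht)-D(x_0)\big],\qquad x_0+ht\in[0,\tau].$$
We write $\rightsquigarrow$ for convergence in distribution under the supremum norm on every interval $[-L,L]$. We write $\approx$ between two processes whose difference tends to zero in probability, uniformly on every such interval.

**Lemma 2.** *We have $|R_n^\circ(t)|\le O_p(1)(1+|t|)$ for $x_0+ht\in[0,\tau]$, and $R_n^\circ\rightsquigarrow\sqrt{\lambda_0(x_0)\varphi(x_0)}\;\mathbb W$.*

*Proof.* Lemma 1(i) and (9) give $|R_n^\circ(t)-M_n^\circ(t)|\le o_p(1)|t|$, so it suffices to treat $M_n^\circ$.

By (7), (9) and $nh^3=1$, we have $\mathbb E\sup_{|t|\le r}M_n^\circ(t)^2\le32c\varphi(0)r$ for all $r>0$. Splitting according to $2^k\le1+|t|<2^{k+1}$ yields
$$\mathbb E\sup_t\frac{M_n^\circ(t)^2}{(1+|t|)^2}\le32c\varphi(0)\sum_{k\ge0}\frac{2^{k+1}}{4^k}<\infty.$$
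This proves the first claim.

For the second we use the martingale central limit theorem ([20]; [1, Theorem II.5.1]). It states that square integrable martingales starting at zero converge in distribution to $\sigma$ times Brownian motion if their jumps are bounded by constants tending to zero and their predictable variations at each time $t$ tend to $\sigma^2t$ in probability.

The martingale $t\mapsto M_n^\circ(t-L)-M_n^\circ(-L)$, $0\le t\le2L$, has jumps of size $h$. Its predictable variation is
$$\int_{-L}^{t-L}(\lambda_0\varphi_n^0)(x_0+hs)\,ds\xrightarrow{p}\lambda_0(x_0)\varphi(x_0)\,t.$$
So the theorem applies. Subtracting the value at $t=L$ gives the two-sided limit on $[-L,L]$. ∎

The next lemma takes the place of the entropy bound and the decomposition in [15, Lemmas 6 and 7].

**Lemma 3.** *We have $|E_n^\circ(t)|\le O_p(1)(1+|t|)$ for $x_0+ht\in[0,m]$, and $E_n^\circ\approx R_n^\circ/\varphi_n(x_0)$.*

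*Proof.* Use (5), and apply (6) with $g=1/\varphi_n-1/\varphi_n(x_0)$ on the interval between $x_0$ and $x_0+ht$. This gives
$$\left|E_n^\circ(t)-\frac{R_n^\circ(t)}{\varphi_n(x_0)}\right|\le\left|\frac1{\varphi_n(x_0+ht)}-\frac1{\varphi_n(x_0)}\right|\cdot2\sup_{|s|\le|t|}|R_n^\circ(s)|.$$
By Lemma 1(i), the first factor on the right is $O_p(1)$ for $x_0+ht\in[0,m]$ and $o_p(1)$ for $|t|\le L$. Both claims now follow from Lemma 2. ∎

## 6 Limit distribution

One lemma converts these estimates into limit distributions for all the estimators. Its setting is as follows.

Let $\theta$ be nondecreasing and integrable on $(0,\tau)$, with derivative $\gamma>0$ at $x_0$. Let $\rho_n=\varphi_n$ or $\rho_n\equiv1$. Let $A_n$ be a random right-continuous step function that jumps only at follow-up times, and put $D_n(x)=A_n(x)-\int_0^x\theta\rho_n$. The GCM of the diagram
$$\Big\{\Big(\int_0^x\rho_n,\;A_n(x)\Big):0\le x\le T_{(n)}\Big\}$$
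has kinks only at points corresponding to follow-up times. Almost surely, it is therefore differentiable at the point corresponding to $x_0$. Denote its slope there by $\theta(x_0)+h\xi_n$.

**Lemma 4.** *Suppose that*

(a) *$D_n^\circ/\rho_n(x_0)\rightsquigarrow\sigma\mathbb W$ for some $\sigma>0$;*

(b) *$|D_n^\circ(t)|\le O_p(1)(1+|t|)$ for $x_0+ht\in[0,m]$;*

(c) *$D_n(x)-D_n(x_0)\ge-o_p(1)$ for $x\in[m,T_{(n)}]$.*

*Then $\xi_n\xrightarrow{d}\xi:=(4\sigma^2\gamma)^{1/3}\zeta$. If a second pair $(\bar A_n,\bar\rho_n)$ satisfies these conditions with the same $\theta$, and $\bar D_n^\circ/\bar\rho_n(x_0)\approx D_n^\circ/\rho_n(x_0)$, then $\bar\xi_n-\xi_n\xrightarrow{p}0$.*

*Proof.* Fix $a\in\mathbb R$. Let $\mathbb Z_n^a$ be the local version of $A_n-(\theta(x_0)+ah)\int_0^{\cdot}\rho_n$, divided by $\rho_n(x_0)$ and restricted to $x_0+ht\in[0,T_{(n)}]$. Explicitly,

$$\rho_n(x_0)\,\mathbb Z_n^a(t)=D_n^\circ(t)+\int_0^t\rho_n(x_0+hs)\left[\frac{\theta(x_0+hs)-\theta(x_0)}h-a\right]ds.\tag{10}$$

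By (a) and Lemma 1(i),
$$\mathbb Z_n^a\rightsquigarrow\mathbb Z^a,\qquad\text{where }\ \mathbb Z^a(t)=\sigma\mathbb W(t)+\tfrac12\gamma t^2-at.$$
For a function $z$, put $\Gamma(z)=\inf_{t\ge0}z(t)-\inf_{t\le0}z(t)$.

*Switching.* If the GCM $\breve g$ of a bounded function $g$ has a positive derivative at an interior point $u$, then
$$\inf g=\inf\breve g<\breve g(u)\le\inf_{v\ge u}g(v).$$
So the infimum of $g$ to the left of $u$ is strictly smaller than the infimum to the right. The opposite holds if the derivative is negative. Apply this to the diagram after subtracting a line of slope $\theta(x_0)+ah$, so that the derivative becomes $h(\xi_n-a)$. We obtain

$$\{\xi_n<a\}\subset\{\Gamma(\mathbb Z_n^a)<0\}\subset\{\xi_n\le a\}.\tag{11}$$

*Localization.* The quotient $[\theta(x)-\theta(x_0)]/(x-x_0)$ is bounded below on $(0,\tau)\setminus\{x_0\}$ by some $\kappa>0$. Near $x_0$ this follows from $\gamma>0$, and elsewhere from monotonicity and $\tau<\infty$.

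Without the term $-a$, the integrand in (10) has the sign of $s$. For $s$ between $0$ and $t/2$ we have $x_0+hs\le m$, so there its absolute value is at least $\kappa\rho_n(m)|s|$. The term $-a$ contributes at most $|a|\rho_n(0)|t|$ to the integral in absolute value.

If $x_0+ht\ge m$, then $h^{-2}\le t^2/(m-x_0)^2$, and (c) gives $D_n^\circ(t)\ge-o_p(1)t^2$. Together with (b), these bounds show that on the whole domain
$$\rho_n(x_0)\,\mathbb Z_n^a(t)\ge\Big(\frac{\kappa\rho_n(m)}8-o_p(1)\Big)t^2-O_p(1)(1+|t|).$$
Here $\rho_n(m)$ has a positive limit in probability. Hence, for large $L$ and all large $n$, with probability as close to one as we wish, $\mathbb Z_n^a(t)>0=\mathbb Z_n^a(0)$ for all $|t|>L$. The same is true of $\mathbb Z^a$.

On this event, both infima in $\Gamma$ may be restricted to $[-L,L]$. The restricted functional is Lipschitz for the supremum norm. Letting $n\to\infty$ and then $L\to\infty$ (see [4, Theorem 3.2]) gives

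$$\Gamma(\mathbb Z_n^a)\xrightarrow{d}\Gamma(\mathbb Z^a).\tag{12}$$

*The limit.* Substitute $t=a/\gamma+(2\sigma/\gamma)^{2/3}s$ in $\mathbb Z^a$. By stationarity of increments, Brownian scaling and the symmetry of $\zeta$, the process $\mathbb Z^a$ has a unique minimizer, distributed as $(a-\xi)/\gamma$. It follows that
$$\mathbb P(\Gamma(\mathbb Z^a)=0)=0,\qquad\mathbb P(\Gamma(\mathbb Z^a)<0)=\mathbb P(\xi\le a).$$
Since $a$ is arbitrary, (11) and (12) yield $\xi_n\xrightarrow{d}\xi$.

*Equivalence.* For two pairs as in the statement, $(\mathbb Z_n^a,\bar{\mathbb Z}_n^b)\rightsquigarrow(\mathbb Z^a,\mathbb Z^b)$ with the same $\mathbb W$ in both coordinates. So (12) holds jointly. Because $\Gamma(\mathbb Z^a)$ is nonincreasing in $a$,
$$\mathbb P\big(\Gamma(\mathbb Z_n^a)<0,\ \Gamma(\bar{\mathbb Z}_n^b)<0\big)\to\mathbb P\big(\Gamma(\mathbb Z^{a\wedge b})<0\big)=\mathbb P(\xi\le a,\ \xi\le b).$$
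By (11), $(\xi_n,\bar\xi_n)\xrightarrow{d}(\xi,\xi)$, and the difference tends to zero in probability. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $\theta=\lambda_0$ and $\sigma^2=\lambda_0(x_0)/\varphi(x_0)$.

The pair $(V_n,\varphi_n)$ gives $\hat\lambda_n$ and has $D_n=R_n$. Conditions (a) and (b) follow from Lemma 2, and (c) from Lemma 1(ii).

The pair $(\Lambda_n,1)$ gives $\tilde\lambda_n$ and has $\bar D_n=E_n$. Conditions (a) and (b), and the relation between the two pairs, follow from Lemmas 2 and 3. Condition (c) follows from Lemma 1(ii) and (iii). This proves (3) and (4). ∎

In the nonincreasing cases, condition (c) calls for an upper bound on $\Lambda_n$ up to the last observation. The following lemma provides it.

**Lemma 5.** *$\sup_{[0,\tau]}|E_n|=o_p(1)$.*

*Proof.* For nonnegative predictable $g$, we have $\mathbb E\int g\,dV_n=\mathbb E\int g\lambda_0\varphi_n^0$. Taking $g=n1\{\varphi_n^0<n^{-2}\}$ shows that the expected number of observed events at times with $\varphi_n^0<n^{-2}$ is at most $\Lambda_0(\tau)/n$. We may therefore assume that there are none.

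Put $\beta_n^*=\beta_0-(\hat\beta_n-\beta_0)/h$. By (1), $\beta_n^*\to\beta_0$ in probability, so $\Phi_n(\beta_n^*,0)=O_p(1)$ by (8). Since $(1+h)\beta_0=\hat\beta_n+h\beta_n^*$, Hölder's inequality gives $(\varphi_n^0)^{1+h}\le\varphi_n\,\Phi_n(\beta_n^*,0)^h$. With probability tending to one, it follows that at all observed event times
$$\varphi_n^0/\varphi_n\le\big(n^2\Phi_n(\beta_n^*,0)\big)^h\le2.$$
For $y<\tau$, we then have
$$\sup_{[0,\tau]}|E_n|\le\sup_{[0,y]}|E_n|+2\int_{(y,\tau]}\frac{dV_n}{\varphi_n^0}+\Lambda_0(\tau)-\Lambda_0(y).$$
The integral has expectation at most $\Lambda_0(\tau)-\Lambda_0(y)$. Take $y$ close to $\tau$, and use Markov's inequality and Lemma 1(ii). ∎

**Proof of Theorem 2.** A change of sign turns an LCM into a GCM. Apply Lemma 4 with $\theta=-\lambda_0$ to the pairs $(-V_n,\varphi_n)$ and $(-\Lambda_n,1)$, whose errors are $-R_n$ and $-E_n$. Conditions (a) and (b), and the relation between the pairs, are unaffected by the sign. Condition (c) follows from Lemma 1(ii) and Lemma 5. Since $\zeta$ is symmetric, (3) and (4) follow. ∎

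**Proof of Theorem 3.** Put $S_0=1-F_0=e^{-\Lambda_0}$, so that $F_n-F_0=S_0(1-e^{-E_n})$. By Lemma 1(ii) and (9), for $x\in[0,m]$,
$$\big|F_n(x)-F_0(x)-S_0(x_0)E_n(x)\big|\le o_p(h)|x-x_0|+o_p(h^2).$$
Hence, for $x_0+ht\in[0,m]$,
$$\big|(F_n-F_0)^\circ(t)-S_0(x_0)E_n^\circ(t)\big|\le o_p(1)(1+|t|).$$
Apply Lemma 4 with $\theta=-f_0$ to the pair $(-F_n,1)$. By the last display and Lemmas 2 and 3, conditions (a) and (b) hold with
$$\sigma^2=\frac{S_0(x_0)^2\lambda_0(x_0)}{\varphi(x_0)}=\frac{f_0(x_0)[1-F_0(x_0)]}{\Phi(\beta_0,x_0)}.$$
Condition (c) follows from $|F_n-F_0|\le|E_n|$ and Lemma 5. The symmetry of $\zeta$ completes the proof. ∎

**Remark.** Strong consistency of the estimators was not needed above. For a nondecreasing $\lambda_0$ (Theorem 1(i) of [15]) it follows from the same identity, at any $x_0\in(0,\tau)$.

Since $\hat\beta_n\to\beta_0$ almost surely, the proof of Lemma 1(i) and the Glivenko–Cantelli theorem for $V_n$ give $\sup|R_n|\to0$ almost surely. As in Lemma 1(ii) and (iii), both errors $D_n\in\{R_n,E_n\}$ then tend to zero on $[0,\tau)$ and satisfy $\inf D_n\to0$, almost surely.

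Given $a>\lambda_0(x_0+)$, choose $x_1\in(x_0,\tau)$ with $\lambda_0(x_1)<a$. The function $g_n=A_n-a\int_0^{\cdot}\rho_n$ satisfies
$$\inf_{x\le x_0}g_n(x)-g_n(x_1)\ge(a-\lambda_0(x_1))\,\rho_n(x_1)\,(x_1-x_0)-o(1),$$
which is eventually positive. By the switching step, both estimators are eventually at most $a$ at $x_0$. For $a<\lambda_0(x_0-)$, choose $x_1<x_0$ with $\lambda_0(x_1)>a$ and compare $g_n(x_1)$ with $\inf_{x\ge x_0}g_n(x)$ in the same way. Thus, almost surely, all limit points of $\hat\lambda_n(x_0)$ and $\tilde\lambda_n(x_0)$ lie in $[\lambda_0(x_0-),\lambda_0(x_0+)]$. We do not reprove the almost sure statements of [15] for the nonincreasing estimators.
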